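\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}

\title{Estimating Diffusion and Adoption Parameters from One Network, up to a Sharp Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In the latent-diffusion-observed-adoption model, news of a product travels along the links of a known network. In every period an informed agent tells each neighbour with probability $q$, and a newly informed agent adopts with probability $p$. Only adoption is recorded. The likelihood is a sum over exponentially many histories, so one looks for moment conditions that can be computed exactly.

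Stephan (2023a) found such conditions. Theorems 1 and 2 of that paper give the probability that an agent is informed at the earliest date allowed by her distance from the injection points (IPs). They cover agents at most two links from an IP, and agents three links away if the paths to them have a special form. The resulting estimators are consistent as the number of independent villages of fixed size grows. Longer horizons are left open.

More formulas of this kind would not suffice for estimation from one network. If a lone IP tells nobody in the first exchange, then no other agent is informed at her earliest date, and all the corresponding outcomes are zero. I therefore use the first exchange in which an agent \emph{actually has} an informed neighbour. This date is latent, but an exact moment condition can be built on it. There are three results.

First, one explicit formula gives an exact moment condition for every non-IP, at every distance and horizon, on every network (Theorem 1). With bounded degrees it yields root-$N$ estimation, even from one village of $N$ agents with one IP (Theorem 2).

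Second, the main result (Theorem 3) allows large degrees. I define an effective sample size $W$, which also governs the information available when the diffusion is observed (Theorem 4). On every network with maximum degree $\Delta$, a polynomial-time estimator recovers $(p,q)$ to accuracy $\varepsilon$ from adoption data once $W$ exceeds a fixed power of $\Delta/\varepsilon$.

Third, this gives a sharp threshold (Theorem 5). Take connected networks with one IP and maximum degree $N^{o(1)}$, followed until the diffusion ends. Consistent estimation is possible on all of them if the average degree is below
\[
\frac{2\log N}{\log(1/(1-q))}
\]
by any constant factor. Above it by any constant factor, there are networks on which it is impossible even when the diffusion is observed. The threshold does not depend on $p$.

Two lines of earlier work are close. The first concerns this model. Banerjee et al.\ (2013) introduced a richer version and fitted it by simulated moments across villages, and Stephan (2023b) approximates the likelihood by trimming histories. Reception probabilities are instances of two-terminal network reliability. That problem is \#P-hard on acyclic graphs (Provan and Ball, 1983) and has a randomized approximation scheme (Feng, Fu and Guo, 2026). The estimators below never compute these probabilities.

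The second line concerns incompletely observed cascades. Lokhov (2016) and Wilinski and Lokhov (2021) use message passing, which is an approximation on networks with cycles. He et al.\ (2016) treat randomly missing activations, and Hoffmann and Caramanis (2019) treat noisy dates. These methods use many independent cascades. Dreveton, M\"urmann and Thiran (2026) use a single cascade, with all infection times observed, to learn a hidden random graph. I know of no earlier version of Theorems 3 and 5.

Three devices are borrowed. Reweighting a product factor by factor to correct for missing data is used by Goel, Kane and Klivans (2019), and the resulting weights are of the type introduced by Good and Toulmin (1956). Damping such weights by a binomial tail is due to Efron and Thisted (1976) and was analysed by Orlitsky, Suresh and Wu (2016). Correcting a prediction by a reweighted residual is the idea of augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). The main new step is a local prediction of the latent dates that errs for only about $\Delta^{O(1)}W$ agents, however large $N$ is.

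Section 2 states the model and Section 3 the moment conditions. Sections 4 and 5 present two estimators. Section 6 compares them with what an observed diffusion would allow, and Section 7 concludes. The proofs are in the Appendix.

\section{The Model}

There are $N$ agents, who may live in one village or in many. The assumptions are those of Stephan (2023a), with an arbitrary horizon and a compact parameter set.

\medskip
\textbf{Assumption 1:} Network.\\
The undirected network and the set of IPs are fixed and known. Every component contains an IP. The average degree is $d$, and all degrees are at most $\Delta$, where $\Delta\ge2$. Agent $i$ has neighbours $\Nb_i$, and $\bar\Nb_i=\Nb_i\cup\{i\}$.

\medskip
\textbf{Assumption 2:} Information exchange.\\
Let $\tau_i$ be the date at which $i$ is informed. The IPs, and only they, have $\tau_i=0$. In exchange $t=1,2,\dots$, every $j$ with $\tau_j<t$ tells each neighbour with probability $q_0$, independently across links and exchanges.

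\medskip
\textbf{Assumption 3:} Adoption.\\
Agent $i$ adopts upon being informed if $A_i=1$, and never adopts otherwise. The $A_i$ are independent Bernoulli$(p_0)$ variables, independent of all transmissions.

\medskip
\textbf{Assumption 4:} Data.\\
We observe $Y_{it}=A_i\one\{\tau_i\le t\}$ for $0\le t\le T$. The case $T=\infty$ means that the diffusion is followed to its end, and then $Y_{i\infty}=A_i$.

\medskip
\textbf{Assumption 5:} Parameters.\\
Both $p_0$ and $q_0$ lie in $\Theta=[a,1-a]$, for a known $a\in(0,1/2)$.

\medskip
\noindent Adoption is dated here by the exchange that caused it, so the four periods of Stephan (2023a) correspond to $T=3$. I write $\rho=1-q_0$ and set $0^0=1$. Sums over $i$ run over non-IPs. The positive constants $C$ and $c$ depend only on $a$ and may change from line to line.

\section{Individual-Specific Moment Conditions}

\subsection{First Contacts}

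For a non-IP $i$, let
\[
\sigma_i=1+\min_{j\in\Nb_i}\tau_j,\qquad \kappa_i=\#\{j\in\Nb_i:\tau_j=\sigma_i-1\}.
\]
Exchange $\sigma_i$ is her \emph{first contact}, and she enters it with $\kappa_i\ge1$ informed neighbours. She is \emph{late} if $\tau_i>\sigma_i$. Given the history before her first contact, this has probability $\rho^{\kappa_i}$.

Fix an estimation window $1\le U\le T$. Let $n_U$ be the number of non-IPs with $\sigma_i\le U$, and let $F_U$ be the number of those who are late. Put
\[
W_U(q)=\sum_{i:\,\sigma_i\le U}(1-q)^{\kappa_i},\qquad W_U=W_U(q_0).
\]
I call $W_U$ the \emph{effective sample size}. An agent with many informed neighbours counts for little, because she is very unlikely to be late. If there are $n$ non-IPs, then in every realization
\begin{equation}\label{Wlow}
a^{\Delta}n_U\le W_U\le n_U,\qquad W_\infty\ge n\rho^{Nd/(2n)}.
\end{equation}
For the last bound, note that $\kappa_i$ counts only neighbours informed strictly before $i$. Each link is thus counted at most once, so $\sum_i\kappa_i\le Nd/2$, and Jensen's inequality applies.

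\subsection{Information Reception Probabilities}

Stephan (2023a) replaces each neighbour's latent status by its mean. This is exact when these statuses are independent, which is why the shape of the paths matters. I replace the status by $Y_{jt}/p$. Given $\tau=(\tau_1,\dots,\tau_N)$, these substitutes are independent across agents on every network. Let $m_{it}=\sum_{j\in\Nb_i}Y_{j,t-1}$ for $t\ge1$, and let $m_{i0}=0$.

\begin{theorem}
The following hold for every network and every non-IP $i$.

(i) For every exchange $t\le T$,
\[
P(\tau_i=t)=E\Big[\big(1-Y_{i,t-1}/p_0\big)\big(1-(1-q_0/p_0)^{m_{it}}\big)\Big].
\]

(ii) The observable moment
\begin{equation}\label{g}
g_i(p,q)=\sum_{t=1}^U\Big(1-\frac1p\Big)^{m_{i,t-1}}
\Big[\frac{Y_{it}-Y_{i,t-1}}{p}-1+\Big(1-\frac qp\Big)^{m_{it}-m_{i,t-1}}\Big]
\end{equation}
has at most $\Delta+1$ nonzero terms. It satisfies $E[g_i(p_0,q_0)]=0$ and
\begin{equation}\label{cond}
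E[g_i(p_0,q)\mid\tau]=\one\{\sigma_i\le U\}\big[(1-q)^{\kappa_i}-\one\{\tau_i>\sigma_i\}\big].
\end{equation}
\end{theorem}

Part (i) does not evaluate the reception probability. It supplies an observable with the right mean, which is all that a moment condition needs. In part (ii), the first factor has conditional mean one up to the first contact and zero afterwards. The bracket compares the agent's outcome with her chance of being told.

\subsection{Parameter Identification}

By \eqref{cond}, $E[g_i(p_0,q)]$ is strictly decreasing in $q$ for every non-IP within $U$ links of an IP. Given $p_0$, each such moment therefore identifies $q_0$ globally. The conditional means in \eqref{cond} sum to $W_U(q)-F_U$. Since $|s^k-1|\ge|s-1|$ for $s>0$ and $k\ge1$, and all terms change in the same direction,
\begin{equation}\label{slope}
|W_U(q)-W_U|\ge|q-q_0|\,W_U .
\end{equation}
The parameter $p_0$ can be estimated from any large group known to be informed. Section 5 gives a substitute when there is no such group.

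\section{The Direct Estimator}

\subsection{The Objective Function}

Take $U=T$ and a preliminary estimate $\hat p\in\Theta$. The \emph{direct estimator} $\hat q$ is any minimizer of $|\sum_i g_i(\hat p,q)|$ over $q\in\Theta$. The sum is a polynomial in $q$ of degree at most $\Delta$.

\subsection{Consistency}

\begin{theorem}
For every network, every $T\le\infty$ and all $M,\eta,\pi>0$,
\[
P\big(|\hat q-q_0|>\eta,\ n_T\ge M,\ |\hat p-p_0|\le\pi\big)\le C^{\Delta}\,\frac{M^{-1/2}+\pi}{\eta}.
\]
\end{theorem}

Suppose that degrees are bounded. With $V$ villages, each containing an IP with a non-IP neighbour, let $\hat p$ be the share of adopting IPs, projected on $\Theta$. Both errors are then $O_P(V^{-1/2})$ at every horizon. With one village, one IP and $T=\infty$, use the overall share of adopters. Both errors are then $O_P(N^{-1/2})$.

For larger degrees the direct estimator has two weaknesses. Its weights can be exponential in $\Delta$. Also, all $n_T$ agents add noise, while the signal $W_T$ may be a tiny power of $n_T$. The next estimator addresses both.

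\section{The Anchored Estimator}

\subsection{Predicted Information Dates}

Take $U=T-\ell\ge1$. The last $\ell$ exchanges serve only to reveal who is willing to adopt. If $T=\infty$, take $U=\ell=\infty$. Let $r$ be the least integer with $(1-a)^r\le a$, and let $R=r+2$.

For a non-IP $i$, the \emph{date vector} $x^i=(x^i_j)_{j\in\bar\Nb_i}$ has $x^i_j=\tau_j$ if $\tau_j\le U$, and $x^i_j=\infty$ otherwise. An \emph{anchor for $i$} is an IP, or an agent $l\notin\bar\Nb_i$ with $Y_{lU}=1$. The dates of anchors are observed. For $j\in\bar\Nb_i$, predict $x^i_j$ by
\begin{equation}\label{pred}
\hat x^i_j=\min\{\tau_l+\dist(l,j):\ l\text{ is an anchor for }i,\ \dist(l,j)\le R\}.
\end{equation}
Set $\hat x^i_j=\infty$ if there is no such anchor or if the minimum exceeds $U$.

This is the earliest-date rule of Stephan (2023a), with nearby adopters acting as fresh injection points. The radius $R$ prevents one delay from spoiling all later predictions. Leaving out the adopters in $\bar\Nb_i$ makes the prediction independent of their willingness to adopt.

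\subsection{The Objective Function}

For an integer $L\ge1$, define the damped weights
\[
h_{p,q}(m)=(1-q/p)^m\,P\big(\Bin(L,a^3)\ge m\big).
\]
For $L=\infty$ the second factor is one. For a date vector $x$ and a binary vector $b$, let
\[
e_t=\sum_{j\in\Nb_i}b_j\one\{x_j<t-1\},\qquad f_t=\sum_{j\in\Nb_i}b_j\one\{x_j=t-1\},
\]
and put
\begin{align*}
g^L_i(x,b;p,q)&=\sum_{t=1}^U h_{p,1}(e_t)\Big[\frac{b_i\one\{x_i=t\}}p-1+h_{p,q}(f_t)\Big],\\
\psi_i(x;q)&=\sum_{t=1}^U\one\Big\{\min_{j\in\Nb_i}x_j\ge t-1\Big\}\Big[\one\{x_i=t\}-1+(1-q)^{\#\{j\in\Nb_i:\,x_j=t-1\}}\Big].
\end{align*}
The quantity $g_i^L(x^i,A;p,q)$ is observable, since it uses only the dates of adopters. For $L=\infty$ it equals \eqref{g}. The quantity $\psi_i(x^i;q)$ equals the right side of \eqref{cond}.

To estimate $p_0$, let $V_i=1$ if some $j\in\Nb_i$ has $Y_{j,U-1}=1$, and let $V_i=0$ otherwise. An agent with $V_i=1$ is very likely to be informed by date $T$. Let $\hat p$ be the projection on $\Theta$ of $\sum_iV_iY_{iT}/\sum_iV_i$, with $0/0=1/2$. Writing $Y_T=(Y_{jT})_j$, define
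\begin{equation}\label{G}
\hat G(q)=\sum_i\Big[\psi_i(\hat x^i;q)+g^L_i(x^i,A;\hat p,q)-g^L_i(\hat x^i,Y_T;\hat p,q)\Big].
\end{equation}
The \emph{anchored estimator} $\hat q$ is any minimizer of $|\hat G|$ over $\Theta$. Again $\hat G$ is a polynomial of degree at most $\Delta$. Given the adoption dates and the binomial tails, its coefficients take $N\Delta^{C}$ arithmetic operations, whatever the horizon.

If $\hat x^i=x^i$, the last two terms in \eqref{G} cancel. Agent $i$ then contributes exactly what she would contribute if the diffusion were observed. If the prediction is wrong, these terms nearly correct it on average. We do not need to know which case applies.

\subsection{Consistency}

\begin{theorem}
Let $\mathrm{err}=\max(|\hat p-p_0|,|\hat q-q_0|)$. There is a constant $K$, depending only on $a$, such that the following hold for every network and every set of IPs.

(i) Let $0<\varepsilon\le1/2$ and $\ell\ge K\log(\Delta/\varepsilon)$. For a choice of $L\le K\log(\Delta/\varepsilon)$ that depends only on $a,\Delta,\varepsilon$,
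\[
P\big(\mathrm{err}>\varepsilon,\ W_U\ge(\Delta/\varepsilon)^K\big)\le\varepsilon .
\]

(ii) Let $T=L=\infty$. Suppose that $p_0\ge1/2$, and project $\hat p$ on $[1/2,1-a]$. Then for all $M,\lambda\ge1$,
\[
P\big(\mathrm{err}>\lambda^2\Delta^KM^{-1/2},\ W_\infty\ge M\big)\le C/\lambda .
\]
\end{theorem}

There is no condition on cycles, distances, the number of villages or the placement of the IPs. For $T=\infty$, inequality \eqref{Wlow} turns the condition on $W_U$ into a deterministic condition on the average degree.

\section{Comparison}

\subsection{Observed and Latent Diffusion}

The \emph{complete data} consist of $A$ and all information statuses up to date $T$. With them one could minimize $|W_T(q)-F_T|$. By \eqref{slope} and Lemma 1 below, the error would be of order at most $W_T^{-1/2}$. The next result is a converse in terms of the mean of $W_T$ under $q_0$.

\begin{theorem}
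On any network and for any $T$, let $q_1\in\Theta$ satisfy
\[
|q_1-q_0|\le\frac{c}{\Delta\sqrt{1+E[W_T]}}.
\]
Then the laws of the complete data under $(p_0,q_0)$ and $(p_0,q_1)$ are within $1/3$ in total variation. Hence no estimator has error below $|q_1-q_0|/2$ with probability above $2/3$ under both.
\end{theorem}

\subsection{Consistency Requirements}

\begin{theorem}
Consider connected networks with $N$ agents and one IP, and let $T=\infty$.

(i) Fix $\bar q\in(a,1-a]$ and numbers $d_N\ge2$. Call a sequence of networks admissible if $d\le d_N$ and $\Delta=N^{o(1)}$. An estimator that is consistent along every admissible sequence, at every $(p_0,q_0)\in\Theta^2$ with $q_0<\bar q$, exists if and only if
\begin{equation}\label{thr}
\limsup_{N\to\infty}\frac{d_N}{\log N}\le\frac{2}{\log(1/(1-\bar q))}.
\end{equation}
Under \eqref{thr} the anchored estimator is such an estimator. The condition remains necessary with complete data and with all degrees at most $d_N$.

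(ii) Let $\Delta\le N$ be even, with $N\rho^{\Delta/2}\ge1$. In the setting of Theorem 3(ii),
\[
\mathrm{err}=O_P\big(\Delta^K(N\rho^{\Delta/2})^{-1/2}\big),
\]
uniformly over networks with degrees at most $\Delta$. One of these networks has $E[W_\infty]\le CN\rho^{\Delta/2}$. By Theorem 4, the rate is therefore optimal up to a power of $\Delta$.

(iii) Let $q_0<1-a$ and $\gamma>1/\log(1/\rho)$. There are a value $q_1\in\Theta\setminus\{q_0\}$ and networks with $d\le\gamma\log N$ and $W_\infty$ of order $N$ on which no estimator based on adoption data is consistent at both $(p_0,q_0)$ and $(p_0,q_1)$.
\end{theorem}

Part (i) says that hiding the diffusion does not move the threshold, however small the fixed adoption probability is. The lower bound in part (ii) holds for every $p_0$, so the root-$N$ rate in Section 4 is also optimal.

The networks in part (iii) have a few hubs of degree close to $N$. Complete data would give a consistent estimator on them. So the restriction on $\Delta$ in part (i) cannot be dropped, and some power of $\Delta$ is needed in Theorem 3.

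\section{Conclusion}

Moment conditions built on an agent's first actual contact are exact at every distance and on every network. Combined with local predictions from nearby adopters, they allow consistent estimation from one diffusion up to the degree threshold that also limits an observer of the complete data.

Some limits remain. For $p_0<1/2$ and growing degrees, Theorem 3 gives a polynomial rate whose exponent I do not claim to be optimal. The constants deteriorate quickly as $a$ decreases, and I have not studied performance at realistic village sizes. Finally, as in Stephan (2023a), adopters and non-adopters pass on the news with the same probability. The proofs rely on this.

\section{Appendix - Proofs of Theorems 1 to 5}

Let $\Sc$ be the $\sigma$-field of the transmissions in exchanges up to $U$. It is independent of $A$, and it determines the $x^i$, $n_U$, $F=F_U$ and $W=W_U$. At most $\Delta^{s+1}$ agents lie within distance $s$ of a given agent.

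\subsection{Proof of Theorem 1}

\begin{proof}
For every real $z$,
\begin{equation}\label{bin}
E\big[(1-z/p_0)^{\Bin(k,p_0)}\big]=(1-z)^k .
\end{equation}
Let $k_t=\#\{j\in\Nb_i:\tau_j<t\}$. Given $\tau$, the count $m_{it}$ is $\Bin(k_t,p_0)$ and independent of $A_i$. The variable in (i) thus has conditional mean $\one\{\tau_i\ge t\}(1-\rho^{k_t})$. This is the probability of $\tau_i=t$ given the history before exchange $t$, which proves (i).

The bracket in \eqref{g} vanishes unless $i$ adopts at date $t$ or a neighbour adopts at date $t-1$. So there are at most $\Delta+1$ nonzero terms. Given $\tau$, the variables $m_{i,t-1}$, $m_{it}-m_{i,t-1}$ and $A_i$ involve disjoint sets of agents and are independent. By \eqref{bin}, term $t$ has conditional mean
\[
\one\{k_{t-1}=0\}\big[\one\{\tau_i=t\}-1+(1-q)^{k_t-k_{t-1}}\big].
\]
The bracket is zero for $t<\sigma_i$, and the indicator in front is zero for $t>\sigma_i$. The term $t=\sigma_i$ gives \eqref{cond}. At $q=q_0$ its mean is zero, because $i$ is late with conditional probability $\rho^{\kappa_i}$.
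\end{proof}

\subsection{Four Lemmas}

\begin{lemma}
For $M,\eta>0$, we have $P(|F-W|>\eta W,\ W\ge M)\le C\eta^{-1}M^{-1/2}$.
\end{lemma}

\begin{proof}
Put $F_0=W_0=0$. The history before exchange $t$ determines $W_t$. Given that history, $F_t-F_{t-1}$ is a sum of independent Bernoulli variables with total mean $W_t-W_{t-1}$. For $y>0$, the sum
\[
\sum_{t=1}^U\one\{W_t\le y\}\big[(F_t-F_{t-1})-(W_t-W_{t-1})\big]
\]
therefore consists of martingale differences and has second moment at most $y$. It equals $F-W$ when $W\le y$. Take $y=2^{s+1}M$. Markov's inequality gives
\[
P\big(|F-W|>\eta W,\ 2^sM\le W<2^{s+1}M\big)\le\frac{\sqrt{2^{s+1}M}}{\eta\,2^sM}.
\]
Now sum over $s\ge0$.
\end{proof}

\begin{lemma}
Let $\delta=a^{-2}(1-a^4)^{L/2}$. For $p\in\Theta$, $q\in[a,1]$ and every $k\ge0$,
\[
\big|E[h_{p,q}(\Bin(k,p))]-(1-q)^k\big|\le\delta .
\]
\end{lemma}

\begin{proof}
For $L=\infty$ this is the binomial identity \eqref{bin}. Otherwise let $z=1-q/p$, $\phi(w)=(1-p+pw)^k$ and $Z\sim\Bin(L,a^3)$. Then $\phi(z)=(1-q)^k$. Moreover, $E[h_{p,q}(\Bin(k,p))]$ is the mean over $Z$ of the Taylor polynomial of $\phi$ at $0$ of order $Z$, evaluated at $z$.

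The circle $\Gamma=\{w:|1-p+pw|=1\}$ has radius $1/p$ and encloses $0$ and $z$. On it, $|\phi(w)|=1$, $|w|\ge1$ and $|w-z|\ge q/p$. Cauchy's formula for the Taylor remainder gives
\begin{equation}\label{cauchy}
\phi(z)-E[h_{p,q}(\Bin(k,p))]=\frac1{2\pi \mathrm{i}}\oint_\Gamma\frac{\phi(w)}{w-z}\,\frac zw\,E\big[(z/w)^Z\big]\,dw .
\end{equation}

The map $w\mapsto1/w$ takes $\Gamma$ to the circle with diameter $[-p/(2-p),1]$. If $z\ge0$, then $\operatorname{Re}(z/w)\le z\le1-a$. If $z<0$, then $\operatorname{Re}(z/w)\le(q-p)/(2-p)\le1/2$. So $u=1-z/w$ has $\operatorname{Re}u\ge a$ and $|u|\le1+|z|\le1/a$. Hence
\[
\big|E[(z/w)^Z]\big|=|1-a^3u|^L\le(1-2a^4+a^4)^{L/2}.
\]
The right side of \eqref{cauchy} is thus at most $|z|q^{-1}(1-a^4)^{L/2}\le\delta$ in modulus.
\end{proof}

The next lemma is the key step.

\begin{lemma}
$\sum_iP(\hat x^i\ne x^i\mid\Sc)\le\Delta^{R+4}(F+W)$.
\end{lemma}

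\begin{proof}
Condition on $\Sc$. At most $\Delta^{R+2}F$ agents lie within distance $R+1$ of a late agent $v$ with $\sigma_v\le U$. Fix any other non-IP $i$, and fix $j\in\bar\Nb_i$.

\emph{The prediction is never too early.} I claim that for every agent $l$,
\begin{equation}\label{lip}
\dist(l,j)\le R\ \text{ and }\ \tau_l+\dist(l,j)\le U\quad\Longrightarrow\quad\tau_j\le\tau_l+\dist(l,j).
\end{equation}
Otherwise take a shortest path $l=u_0,u_1,\dots$ to $j$, and the first $s$ with $\tau_{u_s}>\tau_l+s$. Then $u_s$ is not an IP, and
\[
\sigma_{u_s}\le\tau_{u_{s-1}}+1\le\tau_l+s\le U .
\]
So $u_s$ is late, has her first contact by $U$, and lies within distance $R+1$ of $i$. This contradicts the choice of $i$. Hence \eqref{lip} holds, and $\hat x^i_j\ge x^i_j$. In particular, the prediction is right if $\tau_j>U$.

\emph{The prediction is rarely too late.} Let $\tau_j\le U$. Any non-IP within distance $R$ of $j$ who is informed by $U$ is not late, so she has a neighbour informed exactly one exchange before her. We can therefore choose a path $j=v_0,v_1,\dots$ with $\tau_{v_s}=\tau_j-s$ for all $s\le\min(R,\tau_j)$, using only $\Sc$. If $\tau_j\le R$, this path reaches an IP and the prediction is right.

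Suppose that $\tau_j>R$. For each of the $r$ values $s=2,\dots,R-1$, let $P_s$ be the set of neighbours of $v_s$ with date $\tau_j-s-1$. These sets are disjoint, and $|P_s|=\kappa_{v_s}$. Every $l\in P_s$ has $\dist(l,j)\le s+1\le R$ and $\tau_l+\dist(l,j)\le\tau_j$. By \eqref{lip}, $\dist(l,j)=s+1\ge3$, so $l\notin\bar\Nb_i$.

If any such $l$ has $A_l=1$, then she is an anchor for $i$ and the prediction is right. With $k=\min_s\kappa_{v_s}$, the probability of an error is thus at most
\[
(1-p_0)^{rk}\le a^k\le\rho^k\le\sum_{v:\ \dist(v,i)\le R+1,\ \sigma_v\le U}\rho^{\kappa_v},
\]
where the sum runs over non-IPs. Summing over $j\in\bar\Nb_i$ and over $i$ gives at most $(\Delta+1)\Delta^{R+2}W\le\Delta^{R+4}W$.
\end{proof}

For the anchored estimator put $\zeta=(1-a)^{\lfloor\ell/R\rfloor}$, which is zero if $\ell=\infty$.

\begin{lemma}
For $M,\pi>0$, the estimator $\hat p$ of Section 5 satisfies
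\[
P(|\hat p-p_0|>\pi,\ W\ge M)\le C\pi^{-1}\big(\Delta M^{-1/2}+\zeta\big).
\]
\end{lemma}

\begin{proof}
We may assume $\pi\le1$. Condition on $\Sc$, with $n_U\ge W\ge M$. If $\sigma_i>U$, then $V_i=0$. Otherwise $V_i$ has mean at least $a$. It is independent of $A_i$, and the pairs $(V_i,A_i)$ of two agents more than two links apart are independent. So $\sum_iV_i$ and the centred sum $\sum_iV_i(A_i-p_0)$ each have variance at most $2\Delta^2n_U$. In particular, $\sum_iV_i\ge an_U/2$ except with probability $C\Delta n_U^{-1/2}$.

An agent with $\sigma_i\le U$ is still uninformed at $T$ with probability at most $\rho^\ell\le\zeta$. Therefore
\[
E\Big[\Big|\sum_iV_i(Y_{iT}-p_0)\Big|\ \Big|\ \Sc\Big]\le C\Delta\sqrt{n_U}+\zeta n_U .
\]
Apply Markov's inequality. Projection on an interval containing $p_0$ cannot increase the error.
\end{proof}

\subsection{Proof of Theorems 2 and 3}

\begin{proof}
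The direct estimator is the case of \eqref{G} with $U=T$, $L=\infty$ and every $\hat x^i_j$ set to $\infty$, since $\psi_i$ and $g^L_i$ vanish at that vector. I treat both estimators together, with the following notation.
\begin{itemize}
\item Direct: $D_i=\one\{\sigma_i\le T\}$, $\Lambda=a^{-\Delta}$ and $\delta=\zeta=0$.
\item Anchored: $D_i=\one\{\hat x^i\ne x^i\}$, $\Lambda=\Delta^{R+4}$, and $\delta,\zeta$ as above.
\end{itemize}
In both cases, term $i$ of \eqref{G} equals $\psi_i(x^i;q)$ when $D_i=0$. By \eqref{Wlow} and Lemma 3,
\begin{equation}\label{mu}
\mu:=\sum_iE[D_i\mid\Sc]\le\Lambda(F+W).
\end{equation}
Given $\Sc$, both $\hat x^i$ and $D_i$ depend only on the $A_l$ with $l\notin\bar\Nb_i$ and $\dist(l,i)\le R+1$.

Let $H=a^{-2\min(L,\Delta)}$. In the setting of Theorem 3(ii), restrict $p$ to $[1/2,1-a]$, where $|1-q/p|\le1$ for all $q\in[a,1]$, and let $H=1$ instead. In each case the weights $h$ are at most $\sqrt H$ in modulus for $m\le\Delta$, and their first derivatives in $p$ and $q$ are at most $C\Delta\sqrt H$. Since $h_{p,q}(0)=1$, the sums defining $g_i^L$ and $\psi_i$ have nonzero terms only when $t=x_i$ or $t=x_j+1$ for some $j\in\Nb_i$. It follows that
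\begin{equation}\label{bd}
g^L_i,\ \psi_i\text{ and their first derivatives in }p,q\text{ are bounded by }C\Delta^2H,
\end{equation}
for every $x$ and $b$.

\emph{Step 1: bias.} Define
\[
\xi_i(q)=\big[g_i^L(x^i,A;p_0,q)-\psi_i(x^i;q)\big]-\big[g_i^L(\hat x^i,A;p_0,q)-\psi_i(\hat x^i;q)\big].
\]
This vanishes when $D_i=0$. Condition on $\Sc$ and on all $A_l$ with $l\notin\bar\Nb_i$. Then $x^i$, $\hat x^i$ and $D_i$ are fixed, and the $A_j$ with $j\in\bar\Nb_i$ are still independent Bernoulli$(p_0)$ variables.

For fixed $x$ and $b=A$, the variables $e_t$, $f_t$ and $A_i$ are independent. Apply Lemma 2 to the two factors of term $t$ of $g^L_i(x,A;p_0,q)$. Its mean differs from term $t$ of $\psi_i(x;q)$ by at most $2\delta+\delta^2\le C\delta$. Hence, for all $q\in\Theta$,
\[
\Big|\sum_iE[\xi_i(q)\mid\Sc]\Big|\le C\Delta\delta\mu .
\]

\emph{Step 2: variance.} Given $\Sc$, the functions $\xi_i$ and $\xi_{i'}$ are independent if $\dist(i,i')>2R+2$. Let $Z(q)=\sum_i(\xi_i(q)-E[\xi_i(q)\mid\Sc])$. By \eqref{bd},
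\[
E[Z(q)^2\mid\Sc]\le\Delta^{2R+3}\sum_iE[\xi_i(q)^2\mid\Sc]\le C\Delta^{2R+7}H^2\mu .
\]
The same final bound holds for the derivative $Z'(q)$. Since $\sup_\Theta|Z|\le C\int_\Theta(|Z|+|Z'|)$,
\[
E\big[\sup\nolimits_\Theta|Z|\ \big|\ \Sc\big]\le C\Delta^{R+4}H\sqrt\mu .
\]

\emph{Step 3: the feasible objective function.} If $\hat p$ and $Y_T$ in \eqref{G} were replaced by $p_0$ and $A$, we would obtain $W_U(q)-F+\sum_i\xi_i(q)$. These replacements affect only agents with $D_i=1$. When $|\hat p-p_0|\le\pi$, replacing $\hat p$ changes each such term by at most $C\Delta^2H\pi$.

Replacing $Y_T$ changes a term by at most $C\Delta^2H$. It does so only if some $j\in\bar\Nb_i$ has $\hat x^i_j<\infty$ and $\tau_j>T$, which never happens for the direct estimator or for $T=\infty$. An agent $j$ with $\hat x^i_j<\infty$ lies within $R$ links of an agent informed by $U$. Allot $\lfloor\ell/R\rfloor$ of the remaining exchanges to each of these links in turn. This shows that $P(\tau_j>T\mid\Sc,A)\le R\zeta$. Given $\Sc$, the expected total change is thus at most $C\Delta^3H\zeta\mu$.

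Let $\Xi=\sup_{q\in\Theta}|\hat G(q)-(W_U(q)-F)|$. The three steps give
\begin{equation}\label{Xi}
E\big[\Xi\,\one\{|\hat p-p_0|\le\pi\}\ \big|\ \Sc\big]\le C\Delta^{R+4}\big[(\delta+H\pi+H\zeta)\mu+H\sqrt\mu\big].
\end{equation}

\emph{Step 4: the minimizer.} From $|\hat G(\hat q)|\le|\hat G(q_0)|$ we get $|W_U(\hat q)-F|\le|W-F|+2\Xi$. By \eqref{slope},
\[
|\hat q-q_0|\,W\le2|W-F|+2\Xi .
\]
We may assume $\eta\le1$. An error above $\eta$ requires $|W-F|>\eta W/4$ or $\Xi>\eta W/4$. Lemma 1 bounds the first event. Its complement belongs to $\Sc$, and on it $\mu\le3\Lambda W$ by \eqref{mu}. Markov's inequality, applied conditionally with \eqref{Xi}, yields
\begin{multline}\label{master}
P\big(|\hat q-q_0|>\eta,\ W\ge M,\ |\hat p-p_0|\le\pi\big)\\
\le C\Lambda\Delta^{R+4}\eta^{-1}\big[\delta+H(\pi+\zeta+M^{-1/2})\big].
\end{multline}

\emph{Step 5: the three statements.} For Theorem 2, $n_T\ge M$ implies $W\ge a^\Delta M$. Use \eqref{master} with $a^\Delta M$ in place of $M$.

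For Theorem 3(i), put $B=\Delta/\varepsilon\ge4$ and $\eta=\varepsilon$. There is a constant $k$ such that $C\Delta^{2R+8}\varepsilon^{-1}B^{-k}\le\varepsilon/8$, with $C$ as in \eqref{master}. Take the least $L$ with $\delta\le B^{-k}$. Then $L\le C\log B$, so $H\le B^{k'}$ for a constant $k'$. Put $\pi=B^{-k-k'}$ and $M=B^K$.

By enlarging $K$ we can make $M^{-1/2}$ and $\zeta$ smaller than any fixed negative power of $B$. Choose $K$ so that both are at most $\pi$ and the bound in Lemma 4 is at most $\varepsilon/2$. Each of the four terms in \eqref{master} is then at most $\varepsilon/8$, and the claim follows.

For Theorem 3(ii), we have $H=1$ and $\delta=\zeta=0$. Take $\pi=\lambda\Delta M^{-1/2}$ and $\eta=\lambda^2\Delta^{2R+9}M^{-1/2}$. The bounds in Lemma 4 and in \eqref{master} are both at most $C/\lambda$.
\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
Let $\eta=|q_1-q_0|$, and take $c\le a$, so that $\eta\le a/\Delta$. For $1\le k\le\Delta$, put $u=\rho^k$ and $v=(1-q_1)^k$. Then $e^{-1}\le v/u\le e$, $|u-v|\le C\Delta\eta u$ and $1-v\ge a$. The Kullback--Leibler divergence of Bernoulli$(u)$ from Bernoulli$(v)$ is therefore at most
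\[
\frac{(u-v)^2}{v(1-v)}\le C\Delta^2\eta^2\rho^k .
\]

Given the past, uninformed agents are informed independently. By the chain rule, the divergence of the complete data is the expected sum of such terms over the pairs $(i,t)$ with $\sigma_i\le t\le\min(\tau_i,T)$. In each term $k\ge\kappa_i$. Given the history before her first contact, agent $i$ has at most $1/q_0$ terms on average. The divergence is thus at most $C\Delta^2\eta^2E[W_T]$. For small $c$, Pinsker's inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem 5}

\begin{proof}
The \emph{layered network of width $w$} has layers $s=0,1,\dots$ of sizes $w_s=\min(s+1,w)$. The last layer is shortened so that there are $N$ agents. Layer $0$ is the IP, and two agents are linked exactly when they lie in consecutive layers. All degrees are at most $2w$.

(i) Suppose that \eqref{thr} holds and $q_0<\bar q$. By \eqref{Wlow}, $W_\infty\ge N^{\nu-o(1)}$, where $\nu=1-\log\rho/\log(1-\bar q)>0$. With $\varepsilon=1/\log N$ we have $(\Delta/\varepsilon)^K=N^{o(1)}$. Theorem 3(i) gives consistency.

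Suppose that \eqref{thr} fails. Take layered networks of width $w=\lfloor\min(d_N,\log^2N)/2\rfloor$, which form an admissible sequence. For $q_0<\bar q$ close enough to $\bar q$, we have $N\rho^w\to0$ along a subsequence. The probability that every agent's date equals her layer index is at least
\[
(1-\rho^w)^N\prod_{k\ge1}(1-\rho^k)^{k+1}.
\]
This is bounded away from zero along the subsequence. The same bound holds under any $q_1\in(q_0,\bar q)$. Conditional on this event, the complete data have the same law under $q_0$ and $q_1$. So no estimator is consistent at both.

(ii) By \eqref{Wlow}, $W_\infty\ge(N-1)\rho^{\Delta/2+1}$. Theorem 3(ii) gives the upper bound.

For the lower bound, take the layered network of width $w=\Delta/2$. Let $X_s\ge1$ be the number of agents in layer $s$ who are informed at the earliest date occurring in that layer. Every agent in layer $s+1$ has $\kappa_i=X_s$. With $\alpha_s=E[\rho^{X_s}]$, we get $E[W_\infty]\le\sum_sw_{s+1}\alpha_s$. Here and below, $s$ ranges over all layers but the last.

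Let $s\ge1$. Until layer $s$ is first reached, all its members have the same informed neighbours. In the exchange that reaches it, their number is some $k\ge X_{s-1}$. Given the date of that exchange and the history before it, $X_s$ is $\Bin(w_s,1-\rho^k)$ conditioned to be positive. Dropping this last conditioning can only increase the mean of $\rho^{X_s}$. Hence
\[
\alpha_s\le E\big[(\rho+q_0\rho^{X_{s-1}})^{w_s}\big].
\]
Put $\beta=\rho+q_0\rho=1-q_0^2$. The function $y\mapsto(\rho+q_0y)^{w_s}$ is increasing and convex on $[0,\rho]$. Therefore
\[
\alpha_s\le\beta^{w_s}\qquad\text{and}\qquad\alpha_s\le\rho^{w_s}+\rho^{-1}\beta^{w_s}\alpha_{s-1}.
\]

The first bound also holds for $s=0$. So the layers $s<w$ contribute at most $\sum_{s\ge0}(s+2)\beta^{s+1}\le C$. There are at most $N/w$ other layers in the sum. If $\beta^w\le\rho/2$, summing the second bound over them gives
\[
w\sum_{s\ge w}\alpha_s\le2N\rho^w+w\beta^w .
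\]
If $\beta^w>\rho/2$, then $w\le C$ and $W_\infty\le N\le CN\rho^w$. In both cases $E[W_\infty]\le C(1+N\rho^w)$, and $N\rho^w\ge1$ by assumption.

(iii) Fix $\gamma'$ with $1/\log(1/\rho)<\gamma'<\gamma$. For an integer $k$, put $u=\rho^{k+1}$ and define $q_1>q_0$ by $(1-q_1)^k=u$. Choose $k$ so large that $q_1\in\Theta$ and
\begin{equation}\label{hub}
\gamma'\log\frac1{u+(1-u)\rho}>1 .
\end{equation}
Link the IP to $k+1$ hubs, and link every hub to each of the other $N-k-2$ agents, whom I call leaves. For large $N$, divide the leaves into cliques of size $m$ or $m+1$, where $m=\lceil\gamma'\log N\rceil$. Then $d\le m+2(k+1)\le\gamma\log N$. Every leaf has $\kappa_i\le k+1$, so $W_\infty\ge(N-k-2)u$.

Under $q_0$, condition on the event that no hub adopts and all $k+1$ hubs are informed in the first exchange. Under $q_1$, condition on the event that no hub adopts and exactly $k$ hubs are informed in the first exchange. Both events have positive probabilities that do not depend on $N$.

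Under both conditional laws, the leaves are informed in the second exchange independently with probability $1-u$. Counting only messages from her clique, a given leaf is uninformed after the third exchange with probability at most $(u+(1-u)\rho)^{m-1}$. By \eqref{hub}, this is $o(1/N)$. So with probability $1-o(1)$ all remaining leaves have date $3$. The two conditional laws of the adoption data are therefore within $o(1)$ in total variation, and no estimator is consistent at both parameter values.
\end{proof}

\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Banerjee, A., A. G. Chandrasekhar, E. Duflo and M. O. Jackson (2013). The diffusion of microfinance. \emph{Science} 341, 1236498.
\item Dreveton, M., P. M\"urmann and P. Thiran (2026). Estimation and recovery of a planted dense subgraph from a single network cascade. arXiv:2610.08766.
\item Efron, B. and R. Thisted (1976). Estimating the number of unseen species: How many words did Shakespeare know? \emph{Biometrika} 63, 435--447.
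\item Feng, W., Y. Fu and H. Guo (2026). Approximating two-terminal network reliability. arXiv:2608.02523.
\item Goel, S., D. M. Kane and A. R. Klivans (2019). Learning Ising models with independent failures. arXiv:1902.04728.
\item Good, I. J. and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
\item He, X., K. Xu, D. Kempe and Y. Liu (2016). Learning influence functions from incomplete observations. arXiv:1611.02305.
\item Hoffmann, J. and C. Caramanis (2019). Learning graphs from noisy epidemic cascades. arXiv:1903.02650.
\item Lokhov, A. Y. (2016). Reconstructing parameters of spreading models from partial observations. arXiv:1608.08698.
\item Orlitsky, A., A. T. Suresh and Y. Wu (2016). Estimating the number of unseen species: A bird in the hand is worth $\log n$ in the bush. arXiv:1511.07428.
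\item Provan, J. S. and M. O. Ball (1983). The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM Journal on Computing} 12, 777--788.
\item Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
\item Stephan, L. S. S. (2023a). Moment-based estimation of diffusion and adoption parameters in networks. arXiv:2309.01489.
\item Stephan, L. S. S. (2023b). A trimming estimator for the latent-diffusion-observed-adoption model. arXiv:2309.01471.
\item Wilinski, M. and A. Y. Lokhov (2021). Prediction-centric learning of independent cascade dynamics from partial observations. arXiv:2007.06557.
\end{list}

\end{document}
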